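# Worst-case cost of moving a material point along a flat trajectory of bounded total curvature: sharp asymptotics for a small tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A working tool must pass from rest to rest, in unit time, along a planar trajectory of unit length and total curvature at most Θ. It may deviate from the trajectory by δ. The cost is the integral of the squared velocity plus α times the squared acceleration. For fixed Θ, the largest possible value of the minimal cost is found asymptotically, with the sharp constant, as δ → 0 and δ²/α → 0. For fixed α it is equivalent to $\frac{12\sqrt{10}}{125}\alpha\Theta^{3/2}\delta^{-1/2}$. In that case a regular polygonal line with about $(\Theta^3/(160\delta))^{1/4}$ vertices is asymptotically the worst trajectory, and all asymptotically worst trajectories distribute their curvature in the same way.

Keywords: predefined trajectory, tolerance, minimal inertia, minimal kinetic energy, total curvature, sharp constant, regularization parameter.

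Motion of a robot's tool along a given path has been optimized under many criteria. For the travel time, see, for instance, [1]–[3]. Mukanova, Akhmetzhanov and Azimova [4] minimize the sum of kinetic energy and weighted inertia forces on smooth planar trajectories. For a trajectory given by a table of points, they suggest passing first to a uniform approximation. However, the inertia forces depend on the curvature, which a uniform approximation does not control. We therefore ask how expensive an accuracy δ can be when both the approximation and the law of motion are chosen in the best way, and which trajectory is the most expensive.

Several neighbouring problems have been studied. Filters that smooth a tool path are designed in [5], and with control of the contour error in [6]. The time lost in a single turn is considered in [7]. Curves that can be traversed exactly with continuous acceleration are characterized in [8]. The closest formulation is the complexity of motion planning, that is, the cost of tracking a curve in a thin tube [9, and references therein]. There the curve is smooth and fixed, and the brackets of the controlled fields must span the state space. This condition fails for a point driven by a force. We know of no earlier determination of either the worst-case order or the constant in our problem.

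Some of the tools used below are known. The speed profile comes from the usual acceleration and braking construction [1]. Limiting the jump of velocity at a corner is common practice in 3D printer firmware. The triangular kernel appears in [5], [6], and its optimal use belongs to the theory of Stechkin's problem and Kolmogorov-type inequalities [10]. We show that a suitably tuned combination of these devices is asymptotically minimax. All the estimates needed are proved here.

We work under three assumptions.

A) The tool is a material point. Its mass, the duration of the motion and the length of the trajectory are taken as units.

B) The trajectory $\gamma:[0,1]\to\mathbb R^2$ is parameterized by arc length. Its total curvature, that is, the total variation of $\gamma'$, does not exceed a fixed number $\Theta>0$. Corners are allowed. This class is denoted by $\Gamma$.

C) The tool starts at rest at $\gamma(0)$ and ends at rest at $\gamma(1)$. For some continuous nondecreasing function $s(t)$ running from 0 to 1, its position satisfies
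$$|x(t)-\gamma(s(t))|\le\delta .\tag{1}$$

A motion $x\in W_2^2$ satisfying C) is called admissible. Up to the factor 1/2, the quality functional of [4] is
$$J(x)=\int_0^1\left(|\dot x|^2+\alpha|\ddot x|^2\right)dt,\qquad \alpha>0.\tag{2}$$
Let $J_\delta(\gamma)$ be its infimum over admissible motions. For uniform motion along $\gamma$ the kinetic term equals 1.

***Formulation of the worst-case problem:*** *find the excess cost*
$$E(\alpha,\delta)=\sup_{\gamma\in\Gamma}J_\delta(\gamma)-1$$
*for small δ, and find trajectories on which it is asymptotically attained.*

A heuristic calculation shows what to expect for fixed α. Suppose that $N$ equal corners are passed at speed $v$. Braking and accelerating contribute about $12N^2(1-v)^2$ to $\int|\ddot x|^2dt$. Rounding the corners contributes about $\Theta^3v^3/(18\delta N^2)$. So the tool can afford to stop at a few sharp corners, or to ignore many slight ones, and the difficult case is $N\approx\delta^{-1/4}$.

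To state the result, put
$$\varrho=\alpha\,\Theta^{3/2}\delta^{-1/2},\qquad \varepsilon=\left(\delta^2/\alpha+(\Theta\delta)^{3/2}\right)^{1/6}.\tag{3}$$
For $k\ge1$ and $0\le y\le1$ let
$$g(y)=\sqrt{(1-y)(k-y)},\qquad G(y)=\int_y^1g(\xi)\,d\xi ,$$
and let $z=z(k)\in(0,1)$ solve the equation
$$G(z)=\tfrac23\,z\,g(z).\tag{4}$$
For $y\le\xi\le1$ the ratio $g(\xi)/g(y)$ lies between $\frac{1-\xi}{1-y}$ and the square root of this number. Hence $\frac12(1-y)\le G/g\le\frac23(1-y)$. Thus a root exists, and every root lies in $[3/7,1/2]$. Since $|g'|\le g/(1-y)$, the function $G-\frac23yg$ has a negative derivative on $[0,1/2]$. The root is therefore unique and continuous in $k$. It equals $3/7$ at $k=1$ and tends to $1/2$ as $k\to\infty$.

For $k>1$ define
$$B=2\int_z^1\frac{y\,dy}{g(y)},\qquad V=\left(\frac{24\,g(z)}{z^2B^3\varrho^2}\right)^{1/4},\qquad h(k)=\frac{4Vzg(z)}{B}-(V-1)(kV-1),\tag{5}$$
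$$H(\varrho)=\max\{h(k):\ k>1,\ V\ge1\}.\tag{6}$$

**Theorem 1.** *There are $C,\varepsilon_0>0$, depending only on Θ, such that for all $\alpha,\delta>0$ with $\varepsilon\le\varepsilon_0$*
$$(1-C\varepsilon)\,H(\varrho)\le E(\alpha,\delta)\le(1+C\sqrt\varepsilon)\,H(\varrho).\tag{7}$$
*The lower bound holds already for a polygonal line with equal angles and equal inner sides.*

Below, $\varepsilon$ is small. The constants in $C$, $\lesssim$ and $\asymp$ depend only on Θ.

***Parameters and their orders.*** The definitions give
$$\tfrac12\sqrt k\le g(z)\le\sqrt k,\qquad \frac{3}{4\sqrt k}\le B\le\frac4{\sqrt{k-1}},\tag{8}$$
and $B\to\infty$ as $k\to1$. So the continuous function $V(k)$ tends to 0 as $k\to1$ and to infinity as $k\to\infty$. The first term of $h$ is at most $3kV$. Hence $h<0$ when $V\ge6$, whereas $h>0$ when $V=1$. The maximum (6) is thus attained on the compact set
$$K=\{k>1:\ 1\le V\le6\}.$$

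For $k\in K$ we introduce
$$\lambda=kV^2,\qquad b=(k+1)V,\qquad P(v)=v^2-bv+\lambda=V^2g^2(v/V),\tag{9}$$
$$v_0=zV,\quad c=4\sqrt\alpha\,V^2zg(z),\quad u=\left(\frac{6\delta c}\alpha\right)^{1/3},\quad w=\frac{12\delta}u,\quad \theta=\frac u{v_0},\quad \ell=\sqrt\alpha\,VB.\tag{10}$$
Here $\ell$ and $\theta$ will be the side and the turning angle of the worst polygon. The numbers $v_0$, $u$ and $2w$ play the roles of the speed at a vertex, the jump of velocity there and the duration of the turn. Substitution shows that
$$\theta=\Theta\ell,\qquad \frac{2\alpha u^2}w=c,\qquad 1+h(k)=b-\lambda+\frac c\ell,\qquad \left(\frac c\ell\right)^3=\frac83z^5g(z)^2V^7\varrho^2.\tag{11}$$

On $K$ we have $\varrho^2\asymp\sqrt k\,B^{-3}$. By (8), this gives $\varrho\asymp k$ if $k\ge2$, and $\varrho\lesssim1$ if $k\le2$. Thus $k\asymp1+\varrho$. Put $\tau=\sqrt{\alpha/(1+\varrho)}$, so that $\delta=\tau\varepsilon^3$. Uniformly on $K$,
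$$\lambda\asymp b\asymp k,\qquad c\asymp\sqrt{\alpha k}\asymp k\tau\asymp\frac\alpha\tau,\qquad u\asymp\theta\asymp\ell\asymp\varepsilon,\qquad w\asymp\tau\varepsilon^2,\qquad \tau\lesssim\ell.\tag{12}$$
Finally, $h\le c/\ell$ on $K$, with equality when $V=1$. Therefore, for every $k\in K$,
$$H(\varrho)\asymp c/\ell\asymp\varrho^{2/3}+\varrho.\tag{13}$$

***Upper bound: the speed profile.*** Fix $\gamma\in\Gamma$ and $k\in K$. We first construct a motion without prescribing its duration, and choose $k$ afterwards.

Let $\nu$ be the variation measure of $\gamma'$. Put $W=\tau\varepsilon^{3/2}$ and $d=24W$; these numbers do not depend on $k$. For $1\le j\le\lfloor1/d\rfloor+1$ let
$$I_j=[(j-1)d,(j+1)d)\cap[0,1],\qquad \theta_j=\nu(I_j),\qquad v_j=\min\{V,\ u/\theta_j\},$$
with $u/0=\infty$. For all other $j$ let $v_j=V$. Note that $\sum\theta_j\le2\Theta$. Define the speed $v(s)$ by
$$S(v(s))=\min\Big\{S(V),\ s,\ 1-s,\ \min_j\big[S(v_j)+\operatorname{dist}(s,I_j)\big]\Big\},\qquad S(v)=\sqrt\alpha\int_0^v\frac{\xi\,d\xi}{\sqrt{P(\xi)}}.\tag{14}$$

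Near the ends, $v(s)$ behaves like the square root of the distance to the end, locally uniformly in $k$. So the duration $T_0=\int_0^1ds/v$ is finite and continuous in $k$. Let $s(t)$, $0\le t\le T_0$, be the strictly increasing solution of $\dot s=v(s)$.

The minimum in (14) is piecewise linear with slopes $0,\pm1$. On the sloping pieces $\alpha\ddot s^2=P(\dot s)$. On the horizontal pieces $\ddot s=0$, and either $\dot s=V$, or $\dot s=v_j<V$ and $s\in I_j$. In particular, $|\ddot s|\le\sqrt{\lambda/\alpha}\lesssim1/\tau$.

We estimate the quantity
$$F=\int_0^{T_0}\big(P(\dot s)+\alpha\ddot s^2\big)dt+\frac c{3u}\int v\,d\nu.\tag{15}$$
We have $P(V)=0$, and the horizontal pieces with $\dot s<V$ last at most $\sum2d\theta_j/u$. So the horizontal pieces contribute at most $4\lambda d\Theta/u\lesssim c$ to the first integral. The sloping pieces contribute
$$2\sqrt\alpha\int\sqrt{P(\dot s)}\,|\ddot s|\,dt=2\sqrt\alpha\int_0^V\sqrt{P(\xi)}\,n(\xi)\,d\xi,\tag{16}$$
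where $n(\xi)$ is the number of points at which $v(s)=\xi$.

Let $M=\{j:\ v_j<v_{j-1},\ v_j\le v_{j+1}\}$. No two indices of $M$ are adjacent, so the intervals $I_j$, $j\in M$, are disjoint. For these indices $\theta_j=u/v_j>u/V$, whence $\#M\lesssim1/\varepsilon$.

For $0<\xi<V$ the set $\{v<\xi\}$ is the union of two end intervals and of intervals containing those $I_j$ for which $v_j<\xi$. A maximal run of consecutive such indices gives a connected set. The first index at which $v_j$ is smallest in the run belongs to $M$. Hence, for almost all $\xi$,
$$n(\xi)\le2+2\,\#\{j\in M:\ v_j<\xi\}.\tag{17}$$
Put $y_j=v_j/V$. Then (16) is at most $Cc+4\sqrt\alpha V^2\sum_MG(y_j)$.

In the second term of (15), each $I_j$ with $j\in M$ contributes at most $c/3$. On the remaining set we use $v\le V$ and $\frac{cV}{3u}=\frac{c}{3z\theta}\le\frac{7c}{9\theta}$. Since $\theta_j/\theta=z/y_j$ for $j\in M$, we obtain
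$$F\le Cc+\frac c\theta\Big[\sum_M\theta_j\varphi(y_j)+\frac79\Big(\Theta-\sum_M\theta_j\Big)\Big],\qquad \varphi(y)=\frac yz\left(\frac{G(y)}{zg(z)}+\frac13\right).\tag{18}$$

Equation (4) gives $\varphi(z)=1$ and $\varphi'(z)=0$. The derivative $\varphi''(y)$ has the sign of
$$-2+\frac y2\left(\frac1{1-y}+\frac1{k-y}\right).$$
This expression increases and is negative at $y=z$. So $\varphi$ is strictly concave on an initial interval containing $z$, and convex afterwards. Also $\varphi(1)=1/(3z)\le7/9$. Consequently $\varphi\le1$ on $[0,1]$, with equality only at $z$, and
$$F\le c\,\Theta/\theta+Cc=c/\ell+Cc.\tag{19}$$

***Upper bound: the smoothing.*** Let $r(t)=\gamma(s(t))$, extended by constants to the whole axis. Its second derivative is the measure
$$\ddot r=f\,dt+\mu,\qquad f=\gamma'(s)\ddot s,\qquad \mu=\dot s\,d(\gamma'\circ s).$$
Here $|\mu|(\mathbb R)=\int v\,d\nu\le6\Theta$. During a time $4W$ the parameter $s$ advances by at most $d$, so it stays in a single $I_j$. Hence every time interval of length $4W$ has $|\mu|$-measure at most $u$. Since $W\sup|f|\lesssim\varepsilon^{3/2}$, its $|\ddot r|$-measure is at most $(1+C_1\sqrt\varepsilon)u$, with $C_1=C_1(\Theta)$.

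Put $w_1=w/(1+C_1\sqrt\varepsilon)$. Then $w_1\asymp\sqrt\varepsilon\,W$, so $w_1<W/2$. Fix a smooth even function $\chi$ with $0\le\chi\le1$, supported in $[-1,1]$ and equal to 1 on $[-1/2,1/2]$. Define
$$\psi(t)=\frac{(w_1-|t|)_+^3}{6w_1^2}-\frac{w_1}{12}\chi\Big(\frac tW\Big),\qquad \Phi(t)=\frac{(w_1-|t|)_+}{w_1^2}-\frac{w_1}{12W^2}\chi''\Big(\frac tW\Big).\tag{20}$$
The terms with $\chi$ move the tool outwards before and after a corner, so that both sides of the tolerance band are used. We have
$$|\psi|\le\frac{w_1}{12},\qquad \int\Phi\,dt=1,\qquad \|\Phi\|_1\le1+C\sqrt\varepsilon,\qquad \|\Phi\|_2^2\le(1+C\sqrt\varepsilon)\frac2{3w}.$$

The distribution $\psi''$ equals $\Phi$ minus the unit mass at zero. Therefore the motion
$$x=\Phi*r=r+\psi*\ddot r$$
satisfies $|x-r|\le wu/12=\delta$. It is at rest at the ends of $\gamma$ outside $[-W,T_0+W]$. Thus it is admissible, with duration $T=T_0+2W$.

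Now we estimate $\ddot x=\Phi*f+\Phi*\mu$. The function $\Phi*\Phi$ is bounded in modulus by $\|\Phi\|_2^2$ and vanishes outside $[-2W,2W]$. So, by (11),
$$\alpha\|\Phi*\mu\|_2^2\le\alpha\|\Phi\|_2^2\,u\,|\mu|(\mathbb R)\le(1+C\sqrt\varepsilon)\frac c{3u}\int v\,d\nu .$$
Young's inequality gives
$$\|\Phi*f\|_2^2\le(1+C\sqrt\varepsilon)\int\ddot s^2dt,\qquad \alpha|\langle\Phi*f,\Phi*\mu\rangle|\lesssim\alpha\sup|f|\;|\mu|(\mathbb R)\lesssim c .$$
By (17), $\int|\ddot s|\,dt\le2V(1+\#M)\lesssim1/\varepsilon$. Integrating by parts, we get
$$\int\big(|\dot x|^2-|\dot r|^2\big)dt=-\int(x-r)\cdot d(\dot x+\dot r)\lesssim\delta/\varepsilon\lesssim c .$$
Also $\lambda W\lesssim c$, and $\dot s^2+\lambda=b\dot s+P(\dot s)$ with $\int\dot s\,dt=1$. Adding these estimates and using (19), we arrive at
$$\int\big(|\dot x|^2+\alpha|\ddot x|^2\big)dt+\lambda T\le b+F+C\sqrt\varepsilon\,\frac c\ell\le b+(1+C\sqrt\varepsilon)\frac c\ell.\tag{21}$$

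It remains to arrange that $T=1$. Choose an interval $[k_0,k_1]\subset K$ with $V(k_0)=1$ and $V(k_1)=6$. At $k_0$ we have $\dot s\le1$, so $T>1$. At $k_1$ we have $\lambda=36k$, $b\le12k$ and $c/\ell\le18k$, so (21) gives $T<1$. By continuity, $T=1$ for some $k$ in between. For this $k$, formulas (11), (13) and (21) give
$$J_\delta(\gamma)\le1+h(k)+\Big(F-\frac c\ell\Big)+C\sqrt\varepsilon\,H\le1+(1+C\sqrt\varepsilon)H.\tag{22}$$
This is the upper bound in (7).

***Lower bound: the vertices.*** Now let $k$ attain the maximum (6), and put $N=\lfloor1/\ell\rfloor$. Let $\gamma$ be the polygonal line of unit length that turns left by $\theta$ at each of $N$ vertices, has $N-1$ inner sides of length $\ell$, and has two equal end sides. The end sides have length in $[\ell/2,\ell)$. Since $N\theta\le\Theta$, this line belongs to $\Gamma$.

Let $x$ be admissible. We may suppose that $J(x)\le1+H$. Choose a moment $t_i$ at which $s(t)$ corresponds to the $i$-th vertex. By (1), the tool travels a distance at least $1-2\delta(N+1)$. So $\int|\dot x|^2dt\ge1-4\delta(N+1)$, and (12), (13) imply
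$$\alpha\int_0^1|\ddot x|^2dt\lesssim cN,\qquad\text{that is,}\qquad \int_0^1|\ddot x|^2dt\lesssim\frac N\tau.\tag{23}$$

Since $\dot x(0)=0$ and $N\tau\lesssim1$, it follows that $|\dot x|\lesssim1/\tau$. In time $w$ the tool therefore moves by at most $C\varepsilon^2$. By (1) and the continuity of $s$, for $|t-t_i|\le w$ the point $\gamma(s(t))$ stays on the two sides adjacent to the $i$-th vertex, within $\ell/4$ of it. Thus the windows $[t_i-w,t_i+w]$ are disjoint and lie inside $(0,1)$.

Take Cartesian coordinates $(X,Y)$ with origin at this vertex, in which the two sides have the equation $Y=\beta|X|$, where $\beta=\tan(\theta/2)$. Put $\delta_1=\delta/\cos(\theta/2)$. The coordinates of the tool satisfy $\big|Y-\beta|X|\big|\le\delta_1$ in the window, and $Y(t_i)\le\delta_1$. Denote
$$q_i=\frac{|X(t_i+w)-X(t_i-w)|}{2w},\qquad Q_i=\int_{t_i-w}^{t_i+w}|\ddot x|^2dt,\qquad \omega(t)=\Big(1-\frac{|t-t_i|}w\Big)_+ .$$
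Then
$$\int\omega\ddot Y\,dt=\frac{Y(t_i+w)-2Y(t_i)+Y(t_i-w)}w\ge2\beta q_i-\frac{4\delta_1}w\ge u\Big(\frac{q_i}{v_0}-\frac13-C\varepsilon^2\Big).$$
We integrate the inequality $\ddot Y^2\ge2(u/w)\omega\ddot Y-(u/w)^2\omega^2$ over the window. Using $\int\omega^2dt=2w/3$ and (11), we find
$$\alpha Q_i\ge c\Big(\frac{q_i}{v_0}-\frac23-C\varepsilon^2\Big).\tag{24}$$
Together with (23), this gives $\sum q_i\lesssim N$.

Let $p_i$ be the largest speed in the window. The $Y$-component of the mean velocity in the window is at most $\beta q_i+\delta_1/w$ in modulus. Therefore
$$p_i\le q_i+C\varepsilon(q_i+1)+\sqrt{2wQ_i}.$$
By (23) and the Cauchy inequality, $\sum\sqrt{2wQ_i}\lesssim N\sqrt{w/\tau}\lesssim\varepsilon N$. Summing (24), we obtain
$$\sum p_i\lesssim N,\qquad \alpha\sum Q_i\ge\frac c{v_0}\sum p_i-\Big(\frac23+C\varepsilon\Big)cN.\tag{25}$$

***Lower bound: the sides.*** Consider a reference motion whose speed $v_*$ rises from $v_0$ to $V$ and at once falls back to $v_0$, with acceleration $a_*$ given by $\alpha a_*^2=P(v_*)$. It covers the distance $2(S(V)-S(v_0))=\ell$. Regard $v_*$ and $a_*$ as functions of the distance $\sigma\in[0,\ell]$. Then
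$$2\alpha\frac{da_*}{d\sigma}=\frac{2v_*-b}{v_*},\qquad |a_*|\le a_*(0)=-a_*(\ell)=\frac c{4\alpha v_0}.$$

On $[t_i+w,t_{i+1}-w]$ let $v=|\dot x|$, and let $\sigma(t)$ be the distance travelled since $t_i+w$. Note that $|\dot v|\le|\ddot x|$ almost everywhere. As long as $\sigma<\ell$, expanding the squares verifies the identity
$$\alpha\dot v^2+v^2+\lambda=\frac d{dt}(2\alpha a_*v)+2(b-v_*)v+\alpha(\dot v-a_*)^2+\frac{b-v_*}{v_*}(v-v_*)^2,\tag{26}$$
where $a_*$ and $v_*$ are evaluated at $\sigma(t)$. The last two terms are nonnegative. For $\sigma\ge\ell$ put $a_*=a_*(\ell)$. The left side is then still at least $\frac d{dt}(2\alpha a_*v)$, because $\alpha a_*^2\le\lambda$.

For the reference motion itself, the left side of (26) integrates to $b\ell+4\sqrt\alpha V^2G(z)=b\ell+\frac23c$, and the total derivative integrates to $-c$. Hence
$$2\int_0^\ell(b-v_*)\,d\sigma=b\ell+\tfrac53c .$$
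The actual motion covers a distance at least $\ell-e_i$, where $e_i=2\delta+w(p_i+p_{i+1})$. Thus
$$\int_{t_i+w}^{t_{i+1}-w}\big(|\dot x|^2+\alpha|\ddot x|^2+\lambda\big)dt\ge b\ell+\frac53c-2be_i-\frac c{2v_0}(p_i+p_{i+1}).\tag{27}$$

On the two end intervals we use only $v^2+\lambda\ge2\sqrt\lambda\,v$. Replacing $2\sqrt\lambda$ by $b$ on the two end sides causes an error at most $2\ell V(\sqrt k-1)^2$. By (8) and (12), this is at most $C\sqrt{\alpha k}\lesssim c$. All the deficits of length, including those on the end sides, add up to at most $C(\delta+w)N$. After multiplication by $2b$ they give at most $C\varepsilon^2cN$.

Now add (25), the inequalities (27) and the end contributions. The terms with $p_i$ have a nonnegative sum, so
$$J(x)+\lambda\ge b+\frac53c(N-1)-\frac23cN-C\varepsilon cN-Cc\ge b+(1-C\varepsilon)\frac c\ell .$$
By (11) and (13), $J(x)\ge1+(1-C\varepsilon)H$. Theorem 1 is proved. ∎

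The proof of the lower bound is unchanged if δ in (1) is replaced by $(1+\varepsilon^2)\delta$, and it uses the end positions only through (1). It therefore applies to a sufficiently close smoothing of the polygon. So (7) remains true if $\Gamma$ is restricted to smooth trajectories.

The function $H$ simplifies in the limiting cases, to which we now turn.

**Example 1.** Let α be fixed and $\delta\to0$. Then $\varrho\to\infty$, and $k\to\infty$ uniformly on $K$. Hence
$$z\to\frac12,\qquad g(z)\sim\sqrt{\frac k2},\qquad B\sim\frac{5\sqrt2}{3\sqrt k},\qquad k\sim\frac{5\sqrt{10}}{36}V^2\varrho .$$
Substitution in (5) and (10) gives, uniformly on $K$,
$$\frac{h}{\varrho}=\frac{5\sqrt{10}}{36}V^3\Big(\frac85-V\Big)+o(1),\qquad \frac1\ell\sim N_*:=\Big(\frac{\Theta^3}{160\,\delta}\Big)^{1/4}.$$
The leading term of $h$ is largest at $V=6/5$, and therefore
$$E(\alpha,\delta)\sim\frac{12\sqrt{10}}{125}\,\frac{\alpha\,\Theta^{3/2}}{\sqrt\delta}.\tag{28}$$
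The constant is approximately 0.3036. The polygon of Theorem 1 has $(1+o(1))N_*$ vertices. In the limit, the reference motion passes each vertex at half of its peak speed.

The proof also shows that this distribution of curvature is forced.

**Theorem 2.** *Let α and Θ be fixed, let $\delta\to0$, and let $\gamma_\delta\in\Gamma$ satisfy $J_\delta(\gamma_\delta)\sim E(\alpha,\delta)$. Then $\gamma_\delta$ contains $(1+o(1))N_*$ disjoint arcs of length $O(\delta^{5/8})$, each of total curvature $(1+o(1))\Theta/N_*$. All but $o(N_*)$ of the gaps between consecutive arcs have length $(1+o(1))/N_*$.*

Proof. Apply the construction of the upper bound to $\gamma_\delta$. By (22), $F\ge(1-o(1))c/\ell$. Then (18) gives
$$\sum_M\theta_j\big(1-\varphi(y_j)\big)+\frac29\Big(\Theta-\sum_M\theta_j\Big)\to0 .$$
As $k\to\infty$, the function $\varphi$ converges uniformly to $\frac23y\,\big(4\sqrt2(1-y)^{3/2}+1\big)$. By the same concavity argument as before, this limit attains its maximum 1 only at $y=1/2$. So there is a set $M'\subset M$ with $\sum_{M'}\theta_j\to\Theta$, on which $y_j\to1/2$ uniformly. On $M'$ we have $\theta_j\sim\theta\sim\Theta/N_*$, and thus $\#M'\sim N_*$. The required arcs are given by $I_j$, $j\in M'$, since $d\asymp\delta^{5/8}$.

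Fix $\eta\in(0,1)$, and suppose that a gap has length at most $(1-\eta)\ell$. By (14), throughout the gap
$$S(v)\le S(v_0)+\tfrac12(1-\eta)\ell+o(\ell)=S(V)-\tfrac12\eta\ell+o(\ell).$$
The functions $S(yV)/\ell$ converge uniformly to a continuous strictly increasing function of $y$. Hence $v\le(1-\eta_1)V$ in the gap, where $\eta_1\in(0,1/4)$ depends only on $\eta$.

For $(1-\eta_1)V<\xi<V$, the two arcs bounding the gap then lie in one component of $\{v<\xi\}$. So each such gap lowers the bound (17) by 2 at these levels. It therefore lowers the bound (19) by $4\sqrt\alpha V^2G(1-\eta_1)$, which is at least a fixed positive multiple of $c$. Consequently there are only $o(N_*)$ such gaps. This holds for every $\eta$, and the sum of all the gaps is at most $1\sim N_*\ell$. The assertion follows. ∎

**Example 2.** Let $\delta\to0$ and $\delta^2\ll\alpha\ll\sqrt\delta$, so that the kinetic energy dominates. Then $\varrho\to0$. On $K$ we have $B\asymp\varrho^{-2/3}\to\infty$, so $k\to1$ by (8). Hence $z\to3/7$ and $g(z)\to4/7$. At the maximum point $(V-1)^2\le c/\ell\to0$. We bound $H$ above by $c/\ell$ at that point, and below by $c/\ell$ at a point where $V=1$. The last formula in (11) then gives
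$$E(\alpha,\delta)\sim\frac{12}{49}\Big(\frac67\Big)^{1/3}\,\frac{\Theta\,\alpha^{2/3}}{\delta^{1/3}}.\tag{29}$$
The constant is approximately 0.2326.

**Example 3.** Let the regularization parameter be any positive function $\alpha(\delta)$ of the tolerance. As $\delta\to0$,
$$E(\alpha(\delta),\delta)\to0\quad\text{if and only if}\quad\alpha(\delta)/\sqrt\delta\to0 .\tag{30}$$
For $\alpha\ge\delta$ this follows from (7) and (13). For $\alpha<\delta$ we have $0\le E(\alpha,\delta)\le E(\delta,\delta)\to0$, because $E$ increases with α and a straight segment costs at least 1.

**Conclusion**

For trajectories of given length and bounded total curvature, the worst-case price of an accuracy δ is described by one explicit function $H$, provided that $\delta\to0$ and $\delta^2/\alpha\to0$. For a fixed weight of the inertia forces it grows like $\delta^{-1/2}$. The most expensive trajectories then consist essentially of equal, equally spaced turns, whose number has the order $\delta^{-1/4}$.

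A motion achieving the bound is obtained without solving a fourth-order boundary value problem. One limits the jump of velocity on every short arc, joins these limits by the acceleration law (14), and applies the single filter (20). In the worst case no other method is asymptotically better.

The worst trajectory depends on δ, and a particular trajectory may be much cheaper. For a fixed smooth curve or a fixed polygon, with α fixed, the cost stays bounded. The sharp asymptotics for $\alpha=O(\delta^2)$ are not determined here.

1. Bobrow J.E., Dubowsky S., Gibson J.S. Time-optimal control of robotic manipulators along specified paths. International Journal of Robotics Research 4(3) (1985) 3–17.
2. Verscheure D., Demeulenaere B., Swevers J., De Schutter J., Diehl M. Time-optimal path tracking for robots: a convex optimization approach. IEEE Transactions on Automatic Control 54(10) (2009) 2318–2327.
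3. Consolini L., Locatelli M., Minari A., Nagy A., Vajk I. A fast speed planning algorithm for robotic manipulators. arXiv:1802.03294.
4. Mukanova B.G., Akhmetzhanov M.A., Azimova D.N. Regularization of the movement of a material point along a flat trajectory: application to robotics problems. arXiv preprint, July 2020.
5. Biagiotti L., Melchiorri C. FIR filters for online trajectory planning with time- and frequency-domain specifications. Control Engineering Practice 20(12) (2012) 1385–1399.
6. Tajima S., Sencer B., Shamoto E. Accurate interpolation of machining tool-paths based on FIR filtering. Precision Engineering 52 (2018) 332–344.
7. How sharply should a runner turn? Optimal control, a speed limit, and a hanging chain. arXiv:2612.14869.
8. Duda J., Zajíček L. Curves in Banach spaces which allow a $C^2$ parametrization. arXiv:math/0603735.
9. Jean F., Prandi D. Complexity of control-affine motion planning. arXiv:1309.2571.
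10. Arestov V.V. Approximation of unbounded operators by bounded operators and related extremal problems. Russian Mathematical Surveys 51(6) (1996) 1093–1126.
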